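\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,bbm}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tB}{\tilde{B}}

\begin{document}
\title{When Noisy Entanglement Attains the\\ Strong Converse Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Yao determined the strong converse exponent of entanglement-assisted classical communication and observed that maximally entangled states attain it. We determine which finite-dimensional bipartite states, given in unlimited supply, attain it for all channels and all rates. They are exactly the states with a \emph{coherent common bit}: a bit that the two parties can measure with perfect agreement, and whose measurement disturbs the state. Between the capacity and the critical rate, any other state attains the optimal exponent only if no entanglement is needed to attain it. The same criterion decides two further questions. One is whether the entanglement-assisted capacity $C_E$, when larger than the unassisted capacity $C$, can be reached with sublinear two-way side communication. The other is whether distilling $n$ ebits at a fixed error takes a bounded or an at least linear amount of two-way communication. These protocols use exponentially many copies. We also obtain a regularized formula for the capacity of every channel assisted by unlimited dephased EPR pairs of coherence $\gamma$. For irreducibly covariant channels it equals $\gamma^2C_E+(1-\gamma^2)C$. If $0<\gamma<1$ and $C<C_E$, this capacity has no strong converse, and it is increased by feedback of zero rate.
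\end{abstract}

\section{Introduction}

Shared entanglement changes how much information a noisy quantum channel can carry. With an unlimited supply of it, the classical capacity of a channel $\mc{N}$ rises from $C(\mc{N})$ to the maximal quantum mutual information $C_E(\mc{N})$~\cite{BSST}. At higher rates the probability of correct decoding decays exponentially. Gupta and Wilde~\cite{GW} bounded the exponent of this decay by means of the sandwiched R\'enyi divergence, and Li and Yao~\cite{LY} proved that their bound is exact. By~\cite{CMW}, quantum feedback leaves the exponent unchanged. A second proof of the formula is given in~\cite{OB}, and the second-order asymptotics were recently settled in~\cite{FS,BC}.

In all of these results the shared state is chosen together with the code. Li and Yao close their paper with the observation that maximally entangled states are enough. A physical source, however, emits some fixed noisy state $\omega$. One may try to exchange quantity for quality by distillation, but distillation consumes communication, which is the resource being counted. This raises a basic question: which states $\omega$, in unlimited supply, are as good as arbitrary entanglement?

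Communication assisted by noisy entanglement has a long history. Regularized formulas for the noiseless channel were found in~\cite{HHHLT,Winter}. Noisy channels were treated in~\cite{ZZS}, and single-letter formulas for restricted encoders were derived in~\cite{LOGP}. Dong and Yao~\cite{DY} bounded the capacity of the noiseless channel assisted by unlimited isotropic states. The opposite question to ours, namely which states give any advantage at all, is the subject of~\cite{BWY,NotAll}. We are not aware of a previous characterization of the states that attain the strong converse exponent.

In this paper we give such a characterization for all finite-dimensional states. Following G\'acs and K\"orner~\cite{GK}, we say that $\omega$ has a common bit if two local binary measurements give random outcomes that always agree. We call the bit coherent if measuring it changes $\omega$. A state with a coherent common bit attains the exponent of Li and Yao for every channel and every rate, however small the coherence is. For every other state, the exponent is pulled towards that of unassisted communication by an amount that no number of copies can remove. This produces a strict loss at each rate between $C_E$ and the critical rate at which entanglement improves the exponent. An EPR pair that is almost completely dephased therefore attains the exponent for all channels and rates, while an EPR pair with arbitrarily weak depolarizing noise does not.

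The same dichotomy governs the capacity with sublinear side communication. It also governs the communication cost of entanglement distillation, a problem studied in~\cite{AY}. With a coherent common bit, any number of ebits can be distilled at a fixed error by exchanging a bounded number of bits. Without one, the communication grows at least linearly in the number of ebits. Our protocols pay for the saving with an exponential number of copies.

We then determine the capacity of an arbitrary channel assisted by unlimited dephased pairs, without side communication. For a noiseless qubit channel it is $1+\gamma^2$, where $\gamma$ is the coherence of the pairs. This evaluates the regularized formula of~\cite{HHHLT} for these states, and for $0<\gamma<1$ it exceeds the rate of ordinary dense coding. It also shows that two familiar properties of entanglement-assisted communication, the strong converse and the uselessness of feedback, can both be lost under arbitrarily weak noise on the shared state.

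For achievability, we use the common bits and a Varshamov--Tenengolts checksum~\cite{VT} to confine many copies to a superposition of single excitations. This needs no communication. The coherence of such a superposition is reduced by a factor that does not depend on its size, an effect familiar from error filtration~\cite{GLMP}. For the converse, the difficulty is that the number of copies is unrelated to the blocklength, so no loss per copy can be tolerated. We start from a quantum maximal correlation, in the spirit of~\cite{Witsenhausen,Beigi,DB}, and continue the success probability analytically in a noise parameter. This interpolates between separable states and a Hilbert-space bound. We make the latter bound sharp by splitting the channel with the universal symmetric states that are also used in~\cite{LY}.

Section~\ref{sec:prelim} collects the notation, and Section~\ref{sec:results} states the problems and results. Achievability is proved in Section~\ref{sec:ach}, and the converse in Section~\ref{sec:conv}. Section~\ref{sec:deph} treats dephased pairs. We conclude in Section~\ref{sec:disc}.

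\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic properties}

All systems are finite-dimensional, and $\log$ is to base $2$. We write $H$ for the von Neumann entropy, $D$ for the relative entropy, $P^\perp=\1-P$ for the complement of a projection, and $\mc{M}^\dagger$ for the Hilbert--Schmidt adjoint of a linear map. The maximally entangled state and its dephased version are
\[
\Phi_d=\frac1d\sum_{i,j=1}^d\ket{ii}\bra{jj},\qquad
\overline{\Phi}_d=\frac1d\sum_{i=1}^d\ket{ii}\bra{ii}.
\]
The fidelity of a state $\rho$ with $\Phi_d$ means $\tr\rho\,\Phi_d$.

A state $\tau>0$ defines an inner product and a norm on operators by
\[
\langle X,Y\rangle_\tau=\tr X^\dagger\tau^{1/2}Y\tau^{1/2},\qquad
\|X\|_\tau^2=\langle X,X\rangle_\tau .
\]
These are compatible with tensor products, and $\|X^\dagger\|_\tau=\|X\|_\tau$. A norm without a subscript is the operator norm. The inequality of arithmetic and geometric means, applied in an eigenbasis of $\tau$, gives $\|X\|_\tau^2\le\frac12\tr\tau(X^\dagger X+XX^\dagger)$. Hence every positive semidefinite block operator $K=\sum_{i,j}\ket i\bra j\ox K_{ij}$ satisfies
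\begin{equation}\label{eq:block}
\sum_{i,j}\|K_{ij}\|_\tau^2\le\tr K^2(\1\ox\tau)\le\|K\|\,\tr K(\1\ox\tau).
\end{equation}

We use the universal symmetric state in the following form.

\begin{lemma}[{\cite[Lemma 1]{HT}}]\label{lem:univ}
For every system $X$ there are a polynomial $v(n)$ and permutation-invariant states $\sigma^u_{X^n}>0$, with at most $v(n)$ distinct eigenvalues, such that $\xi\le v(n)(\tr\xi)\,\sigma^u_{X^n}$ for every permutation-invariant $\xi\ge0$ on $X^n$.
\end{lemma}

\subsection{Information quantities}

For a channel $\mc{N}_{A\to B}$ and an input $\rho$ with purification $\psi_{RA}$, let
\[
I(\rho,\mc{N})=I(R:B)_{\mc{N}(\psi)},\qquad
\chi(\rho,\mc{N})=H(\mc{N}(\rho))-\min\sum_uq_uH(\mc{N}(\phi_u)),
\]
where the minimum is over finite decompositions $\rho=\sum_uq_u\phi_u$ into pure states. Both functions are concave in $\rho$. We have $C_E(\mc{N})=\max_\rho I(\rho,\mc{N})$ and $C(\mc{N})=\lim_n\frac1n\max_\rho\chi(\rho,\mc{N}^{\ox n})$; see~\cite{Wilde}.

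For $\alpha>1$, the sandwiched R\'enyi divergence~\cite{MDSFT,WWY} and the corresponding information of a channel are
\[
D^*_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,
\qquad
I^*_\alpha(\mc{N})=\max_{\psi_{RA}}\min_{\sigma_B}D^*_\alpha\big(\mc{N}(\psi)\,\|\,\psi_R\ox\sigma_B\big).
\]
The divergence is $+\infty$ unless the support of $\sigma$ contains that of $\rho$. The next proposition lists known properties, for which we refer to~\cite{GW,CMW}.

\begin{proposition}\label{prop:renyi}
Let $\alpha>1$.
\begin{enumerate}[(i)]
\item For states $\rho,\sigma$ with finite divergence and $0\le T\le\1$, we have $\tr T\rho\le\big(2^{D_\alpha^*(\rho\|\sigma)}\tr T\sigma\big)^{(\alpha-1)/\alpha}$.
\item $I^*_\alpha(\mc{N}^{\ox n})=nI^*_\alpha(\mc{N})$.
\item $I^*_\alpha(\mc{N})$ is nondecreasing in $\alpha$. It tends to $C_E(\mc{N})$ as $\alpha\to1$, and to a finite limit $I^*_\infty(\mc{N})$ as $\alpha\to\infty$.
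\end{enumerate}
\end{proposition}

\section{Problems and Results}\label{sec:results}

\subsection{Communication assisted by a fixed state}

Let $\omega$ be a state on $\tA\tB$, where Alice holds $\tA$ and Bob holds $\tB$. We take the local spaces to be the supports of the marginals, so that $\omega_{\tA},\omega_{\tB}>0$. An $\omega$-assisted code with $M$ messages for $\mc{N}^{\ox n}$ consists of an integer $m$, encoding channels $\mc{E}_x:\tA^m\to A^n$, and a measurement $\{\Lambda_x\}_{x=1}^M$ on $B^n\tB^m$. Its success probability is
\begin{equation}\label{eq:Ps}
P_s=\frac1M\sum_{x=1}^M\tr\Lambda_x\big(\mc{N}^{\ox n}\circ\mc{E}_x\ox\id\big)(\omega^{\ox m}).
\end{equation}
There is no restriction on $m$. The capacity $C_\omega(\mc{N})$ is the supremum of the rates at which $P_s$ can tend to $1$. The strong converse exponent is
\[
sc_\omega(\mc{N},R)=\inf\Big\{-\liminf_{n\to\infty}\frac1n\log P_s\ \Big|\ \liminf_{n\to\infty}\frac1n\log M\ge R\Big\},
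\]
where the infimum is over sequences of codes. We write $sc_0$ for the exponent without a shared state, and $sc_E$ for the exponent when every shared state is allowed. Thus $sc_E\le sc_\omega\le sc_0$. The best success probability of an unassisted code is denoted by $P_0(n,M)$.

We rely on the following known results. Li and Yao~\cite{LY} proved that, for $R>0$,
\begin{equation}\label{eq:LY}
sc_E(\mc{N},R)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(R-I^*_\alpha(\mc{N})\big).
\end{equation}
Neither $sc_E$ nor $C_E$ changes if the shared state is required to be $\Phi_d$ for some $d$; see~\cite[Section VI]{LY} and~\cite{BSST}. The unassisted capacity has an exponential strong converse~\cite{CT,BT}: for each $R_1>C(\mc{N})$ there is $\zeta>0$ such that
\begin{equation}\label{eq:CT}
P_0(n,M)\le2^{-n\zeta}\quad\text{for all large $n$ and all }M\ge2^{nR_1}.
\end{equation}
We need~\eqref{eq:CT} only for Theorem~\ref{thm:side}(b) and its consequence in Corollary~\ref{cor:deph}(iii).

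The critical rate is the point at which~\eqref{eq:LY} becomes linear with slope one:
\[
R_{\rm cr}(\mc{N})=\inf\{R>0\mid sc_E(\mc{N},R)=R-I^*_\infty(\mc{N})\}.
\]

\subsection{Main result}

\begin{definition}
A \emph{common bit} of $\omega$ is a pair of projections, $P$ on $\tA$ and $Q$ on $\tB$, such that
\[
\tr\omega(P\ox Q^\perp)=\tr\omega(P^\perp\ox Q)=0,\qquad 0<\tr\omega(P\ox Q)<1.
\]
It is \emph{coherent} if $(P\ox Q)\,\omega\,(P^\perp\ox Q^\perp)\neq0$.
\end{definition}

Every pure entangled state has a coherent common bit, and a state of full rank has no common bit. In general the condition can be checked by linear algebra. It holds if and only if there are Hermitian $X,Y$ with
\[
(X\ox\1)\,\omega=(\1\ox Y)\,\omega,\qquad [X\ox\1,\omega]\ne0 .
\]
Indeed, a coherent common bit is such a pair. Conversely, the first equation extends to polynomials in $X$ and $Y$, and so to their spectral projections. One of the spectral projections of $X$ fails to commute with $\omega$, and it gives a coherent common bit.

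\begin{theorem}\label{thm:main}
Let $\omega$ be a bipartite state.
\begin{enumerate}[(a)]
\item If $\omega$ has a coherent common bit, then $sc_\omega(\mc{N},R)=sc_E(\mc{N},R)$ for every channel $\mc{N}$ and every $R>0$.
\item Otherwise there is $\kappa>0$, depending only on $\omega$, such that for every channel $\mc{N}$, every $R>0$ and every $\alpha>1$,
\begin{equation}\label{eq:main}
(1+\beta)\,sc_\omega(\mc{N},R)\ \ge\ \frac{\alpha-1}{\alpha}\big(R-I^*_\alpha(\mc{N})\big)+\beta\,sc_0(\mc{N},R),
\end{equation}
where $\beta=\kappa\min\{\frac{\alpha-1}{\alpha},\frac1\alpha\}$. If moreover $R=C_E(\mc{N})$ or $C_E(\mc{N})<R<R_{\rm cr}(\mc{N})$, then $sc_\omega(\mc{N},R)=sc_E(\mc{N},R)$ holds if and only if $sc_0(\mc{N},R)=sc_E(\mc{N},R)$.
\end{enumerate}
\end{theorem}

The noiseless qubit channel has $sc_0=1$ and $sc_E=0$ at $R=C_E=2$. Therefore $\omega$ attains the exponent~\eqref{eq:LY} for all channels and rates if and only if it has a coherent common bit. The last assertion of part (b) cannot be extended to all rates; see Remark~\ref{rem:high}.

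\subsection{Implication for capacity with side communication}

A protocol has $q$ qubits of \emph{side communication} if Alice and Bob may also exchange noiseless quantum messages of total dimension $2^q$. The messages may travel in both directions and at any time, according to a schedule fixed in advance. Classical feedback is a special case.

\begin{theorem}\label{thm:side}
Let $\mc{N}$ be a channel with $C(\mc{N})<C_E(\mc{N})$.
\begin{enumerate}[(a)]
\item Suppose that $\omega$ has a coherent common bit, and let $\epsilon>0$. Every rate below $C_E(\mc{N})$ is achievable, with error at most $\epsilon$ for all large $n$, using one classical feedback message whose length depends only on $\omega$ and $\epsilon$.
\item Otherwise there is $R_*<C_E(\mc{N})$ such that the success probability decays exponentially at every rate $R>R_*$, even with $o(n)$ qubits of side communication.
\end{enumerate}
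\end{theorem}

Letting $\epsilon$ decrease slowly in part (a) gives vanishing error with feedback of zero rate.

\subsection{Implication for entanglement distillation}

\begin{theorem}\label{thm:dist}
Let $\omega$ be a bipartite state.
\begin{enumerate}[(a)]
\item Suppose that $\omega$ has a coherent common bit. For every $d$ and $\epsilon\in(0,1)$, Alice and Bob can produce a state $\rho\ge(1-\epsilon)\Phi_d$ by exchanging $O(\log^2(2/\epsilon))$ classical bits, where the implied constant depends only on $\omega$. For fixed $\epsilon$ they use $O(d)$ copies of $\omega$.
\item Otherwise there is $\mu>0$, depending only on $\omega$, such that every protocol with $q$ qubits of communication and any number of copies of $\omega$ has fidelity at most $4^qd^{-\mu}$ with $\Phi_d$.
\end{enumerate}
\end{theorem}

\subsection{Capacity with dephased pairs}

Up to local unitaries, the two-qubit states with a coherent common bit are
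\begin{equation}\label{eq:deph}
\omega=p_0\ket{00}\bra{00}+p_1\ket{11}\bra{11}+\gamma\sqrt{p_0p_1}\,\big(\ket{00}\bra{11}+\ket{11}\bra{00}\big),
\end{equation}
with $p_0,p_1>0$, $p_0+p_1=1$ and $0<\gamma\le1$. For these states we determine the capacity without side communication.

\begin{theorem}\label{thm:deph}
For the state~\eqref{eq:deph} and every channel $\mc{N}$,
\begin{equation}\label{eq:cap}
C_\omega(\mc{N})=\lim_{n\to\infty}\frac1n\max_{\rho_{A^n}}\Big\{\gamma^2I(\rho,\mc{N}^{\ox n})+(1-\gamma^2)\,\chi(\rho,\mc{N}^{\ox n})\Big\}.
\end{equation}
In particular $C_\omega(\mc{N})\le\gamma^2C_E(\mc{N})+(1-\gamma^2)C(\mc{N})$. Equality holds if $\mc{N}$ is covariant under a compact group that acts irreducibly on its input.
\end{theorem}

For example, let $p_0=\gamma=\frac12$ and let $\mc{N}$ be a noiseless qubit channel. Ordinary dense coding carries about $1.189$ bits per use, and the capacity is $1.25$.

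\begin{corollary}\label{cor:deph}
Let $C(\mc{N})<C_E(\mc{N})$.
\begin{enumerate}[(i)]
\item For the state~\eqref{eq:deph} with $\gamma<1$, the strong converse fails. We have $C_\omega(\mc{N})<C_E(\mc{N})$, while at every rate below $C_E(\mc{N})$ there are codes with $\liminf_nP_s\ge\gamma^2$.
\item For the same state, classical feedback of zero rate raises the capacity to $C_E(\mc{N})$.
\item A two-qubit state satisfies $C_\omega(\mc{N})=C_E(\mc{N})$ if and only if it is pure and entangled.
\end{enumerate}
\end{corollary}

\section{Achievability from a Coherent Common Bit}\label{sec:ach}

All of our achievability results rest on the following construction. Its essential feature is that $\gamma$ does not depend on $d$.

\begin{proposition}\label{prop:extract}
Suppose that $\omega$ has a coherent common bit. There is $\gamma\in(0,1]$ such that, for every $d$ and $\epsilon\in(0,1)$, local operations on $O(d\log(2/\epsilon))$ copies of $\omega$ produce a state $\rho\ge(1-\epsilon)\theta_d$, where
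\[
\theta_d=\gamma^2\,\Phi_d+(1-\gamma^2)\,\overline{\Phi}_d .
\]
For the state~\eqref{eq:deph}, $\gamma$ can be taken to be the parameter appearing there.
\end{proposition}

\begin{IEEEproof}
The common bit gives decompositions $\tA=\tA_0\oplus\tA_1$ and $\tB=\tB_0\oplus\tB_1$. A purification of $\omega$ has the form
\[
\ket\psi=\sqrt{p_0}\,\ket{\psi_0}+\sqrt{p_1}\,\ket{\psi_1},\qquad \ket{\psi_k}\in\tA_k\ox\tB_k\ox F,
\]
with unit vectors $\psi_k$ and $p_0,p_1>0$. Thus $\ket\psi^{\ox m}=\sum_{x\in\{0,1\}^m}\sqrt{p(x)}\,\ket{\psi_x}$, where $p(x)=\prod_ip_{x_i}$ and $\psi_x=\bigotimes_i\psi_{x_i}$. Given a partition of $\{0,1\}^m$, each party can measure which part contains $x$. They obtain the same outcome, and the superposition within that part is preserved.

We choose the partition as follows. Let $m=\lceil2d/p_0\rceil$, label the positions by $\mb{Z}_m$, and put $h(x)=\sum_ii\,x_i\bmod m$. Fix $s\in\mb{Z}_m$. For each $y$ with $h(y)=s$, divide the $n_0(y)$ positions at which $y$ vanishes into $\lfloor n_0(y)/d\rfloor$ groups of size $d$ and a remainder. To each group $\{i_1,\dots,i_d\}$ associate the cell
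\[
\{y+e_{i_1},\dots,y+e_{i_d}\},
\]
where $e_i$ is the $i$th unit string. The cells are disjoint, because $x=y+e_i$ determines $i=h(x)-s$ and hence $y$. Each string in the cell has probability $p(y)p_1/p_0$. Averaged over $s$, the total probability of the cells is
\[
\frac{p_1}{mp_0}\sum_yp(y)\,d\Big\lfloor\frac{n_0(y)}d\Big\rfloor\ \ge\ \frac{p_1}{mp_0}(mp_0-d)\ \ge\ \frac{p_1}2 .
\]
Fix an $s$ for which it is at least $p_1/2$, and let the remaining strings form one more part. After $O(\log(2/\epsilon))$ independent trials, a cell has been obtained with probability at least $1-\epsilon$. Both parties know the first such trial and its cell. The $d$ positions of the corresponding group are then in the state
\begin{equation}\label{eq:W}
\frac1{\sqrt d}\sum_{u=1}^d\ket{\psi_0}^{\ox(u-1)}\ox\ket{\psi_1}\ox\ket{\psi_0}^{\ox(d-u)},
\end{equation}
which is in tensor product with all other positions.

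Since the bit is coherent, there are unit vectors $a_k\in\tA_k$ and $b_k\in\tB_k$ such that
\[
\gamma:=\frac{|\bra{a_1b_1}\omega\ket{a_0b_0}|}{\sqrt{p_0p_1}}>0 .
\]
Choose isometries $V_k$ from $\tA_k$ into a common space with $V_0^\dagger V_1=\ket{a_0}\bra{a_1}$. This is done by sending $a_0$ and $a_1$ to the same vector, and their orthogonal complements to mutually orthogonal subspaces. Choose $V_k'$ for Bob in the same way. The unit vectors $\varphi_k=(V_k\ox V'_k\ox\1_F)\psi_k$ satisfy $|\langle\varphi_0|\varphi_1\rangle|=\gamma$.

The terms of~\eqref{eq:W} lie in locally orthogonal subspaces. Each party can therefore apply an isometry which, on the $u$th subspace, writes $u$ into a new register and applies the appropriate $V_k$ or $V'_k$ at every position. The result is
\[
\frac1{\sqrt d}\sum_u\ket{uu}\ox\ket{\Xi_u},\qquad
\Xi_u=\varphi_0^{\ox(u-1)}\ox\varphi_1\ox\varphi_0^{\ox(d-u)}.
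\]
For $u\ne u'$ we have $\langle\Xi_{u'}|\Xi_u\rangle=\gamma^2$. The state of the two new registers is thus $\theta_d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
By Proposition~\ref{prop:extract}, local operations produce a state $\rho\ge(1-\epsilon)\gamma^2\Phi_d$. Hence any code that uses $\Phi_d$ and succeeds with probability $P_s$ yields an $\omega$-assisted code of the same size with success probability at least
\begin{equation}\label{eq:const}
(1-\epsilon)\,\gamma^2P_s .
\end{equation}
A constant factor does not affect the exponent, and maximally entangled states attain $sc_E$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dist}(a)]
Let $N=\lceil\gamma^{-2}\ln(3/\epsilon)\rceil$ and $k=\lceil\log(3N/\epsilon)\rceil$. Alice and Bob prepare $N$ copies of $\theta_{2^kd}$, with total failure probability at most $\epsilon/3$. Each copy is a mixture of a good state $\Phi_2^{\ox k}\ox\Phi_d$, of weight $\gamma^2$, and a bad state $\overline\Phi_2^{\ox k}\ox\overline\Phi_d$.

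They measure the first $k$ qubit pairs of each copy in the Hadamard basis, and Alice sends her $Nk$ outcomes. Bob returns the index of the first copy on which all outcomes agree, or the index $1$ if there is none. They keep the rest of that copy. A good copy always passes the test, and a bad copy passes with probability $2^{-k}$. So they keep $\Phi_d$ except with probability
\[
\epsilon/3+(1-\gamma^2)^N+N2^{-k}\le\epsilon .
\]
The communication is $Nk+\lceil\log N\rceil=O(\log^2(2/\epsilon))$ bits.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:side}(a)]
Since $C_E(\mc{N})>0$, the output of $\mc{N}$ depends on its input, and so $C(\mc{N})>0$. Run the preceding protocol with error $\epsilon/3$. Alice sends her $Nk$ bits through $\mc{N}$ with an unassisted code of maximal error $\epsilon/3$. This takes a number of channel uses that is independent of $d$. Bob's reply is the feedback message. The remaining uses carry a code that is assisted by $\Phi_d$, has rate as close to $C_E(\mc{N})$ as required, and has error at most $\epsilon/3$.
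\end{IEEEproof}

\section{A Converse via Analytic Continuation}\label{sec:conv}

In this section $\omega$ has no coherent common bit. We first prove an interpolation inequality that is uniform in the number of copies. We then split the channel into pieces to which it can be applied without loss.

\subsection{Interpolation with separable states}

For a state $\xi$ on $\tA\tB$ with positive definite marginals, define
\[
\Theta(Y)=\xi_{\tA}^{-1/2}\,\tr_{\tB}[\xi(\1\ox Y)]\,\xi_{\tA}^{-1/2},
\qquad\text{so that}\qquad
\tr\xi(X^\dagger\ox Y)=\langle X,\Theta(Y)\rangle_{\xi_{\tA}} .
\]
Its adjoint with respect to the two weighted inner products is the map $\Theta'$ defined in the same way with the parties exchanged. Both maps are positive and unital. Hence $\Theta$ maps $\1$ to $\1$, and the orthogonal complement of $\1$ into the orthogonal complement of $\1$. The next lemma is a version, for these inner products, of the relation between maximal correlation and common information~\cite{Witsenhausen,Beigi}.

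\begin{lemma}\label{lem:gap}
If $\xi$ has no common bit, then $\Theta$ has norm less than $1$ on the orthogonal complement of $\1$.
\end{lemma}

\begin{IEEEproof}
Put $\tau=\xi_{\tB}$ and $\mc{T}=\Theta'\circ\Theta$. Each factor is a completely positive map composed with a transposition, so $\mc{T}$ is completely positive. It is also unital, and it is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\tau$. Its eigenvalues therefore lie in $[0,1]$. It suffices to show that its space $\mc{F}$ of fixed points contains only scalars.

Self-adjointness means that $\mc{T}^\dagger(\tau^{1/2}Y\tau^{1/2})=\tau^{1/2}\mc{T}(Y)\tau^{1/2}$ for all $Y$. In particular $\mc{T}^\dagger(\tau)=\tau$. By Lemma~\ref{lem:fixed} in the Appendix, $\mc{F}$ is a $*$-algebra whose elements commute with the Kraus operators of $\mc{T}$. For $Y\in\mc{F}$ this gives $\mc{T}^\dagger(Y\tau)=Y\tau$, and hence $\tau^{-1/2}Y\tau^{1/2}\in\mc{F}$. The map $Y\mapsto\tau^{-1/2}Y\tau^{1/2}$ is diagonalizable with positive eigenvalues, so $\mc{F}$ is spanned by eigenvectors of it.

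Suppose that one such eigenvector $Y$ is not a scalar. If its eigenvalue is $1$, then its Hermitian and anti-Hermitian parts commute with $\tau$, and one of them is not a scalar. If its eigenvalue is $r\ne1$, then $Y$ is similar to $rY$ and so is singular. In that case $Y^\dagger Y$ is not a scalar, and it commutes with $\tau$. In both cases a spectral projection gives $Q\in\mc{F}$ with $Q\neq0,\1$ and $[Q,\tau]=0$.

Let $S=\Theta(Q)$, so that $0\le S\le\1$. Then
\[
\tr\xi(S\ox Q^\perp)=\langle Q,\mc{T}(Q^\perp)\rangle_\tau=\langle Q,Q^\perp\rangle_\tau=0,
\]
and in the same way $\tr\xi((\1-S)\ox Q)=0$. Both equalities remain true if $S$ is replaced by its support projection $P$. Thus $(P,Q)$ is a common bit, a contradiction.
\end{IEEEproof}

For operators on $\tA^m$ and $\tB^m$, let $\|\cdot\|_{\tA}$ and $\|\cdot\|_{\tB}$ denote the norms weighted by $\omega_{\tA}^{\ox m}$ and $\omega_{\tB}^{\ox m}$.

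\begin{proposition}\label{prop:interp}
There is $\mu\in(0,1)$, depending only on $\omega$, with the following property. For every $m$ and every positive semidefinite operator $\Omega=\sum_iX_i\ox Y_i$ on $\tA^m\tB^m$,
\[
\tr\omega^{\ox m}\Omega\ \le\ \Big(\max_{\varsigma\ {\rm separable}}\tr\varsigma\,\Omega\Big)^{\mu}
\Big(\sum_i\|X_i\|_{\tA}^2\ \sum_i\|Y_i\|_{\tB}^2\Big)^{\frac{1-\mu}2}.
\]
\end{proposition}

\begin{IEEEproof}
If $\omega$ has a common bit, that bit is not coherent, so it splits $\omega$ into two blocks with locally orthogonal supports. A common bit of a block, extended by zero, is a common bit of $\omega$, so it is not coherent either. Repeating this finitely often gives
\[
\omega=\bigoplus_kp_k\,\xi^k ,
\]
where $\tA=\bigoplus_k\tA_k$, $\tB=\bigoplus_k\tB_k$, and each $\xi^k$ is a state on $\tA_k\tB_k$ with positive definite marginals and no common bit. For $z\in\mb{C}$ put
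\[
\omega_z=\bigoplus_kp_k\big[(1-z)\,\xi^k_{\tA}\ox\xi^k_{\tB}+z\,\xi^k\big].
\]
Then $\omega_1=\omega$. The maximally mixed state is an interior point of the set of separable states~\cite{ZHSL}. By local filtering, so is every positive definite product state. Hence there is $z_0\in(0,1)$ such that $\omega_z$ is a separable state for $z\in[0,z_0]$.

Define $\Theta_z$ by $\tr\omega_z(X^\dagger\ox Y)=\langle X,\Theta_z(Y)\rangle_{\omega_{\tA}}$. The blocks of an operator are mutually orthogonal for the weighted inner products, and $\Theta_z$ annihilates the off-diagonal ones. On the $k$th diagonal block it maps the identity to the identity. On the orthogonal complement of the identity in that block, it is $z$ times the map $\Theta$ of $\xi^k$. By Lemma~\ref{lem:gap}, there is $r>1$ such that $\Theta_z$ is a contraction for $|z|\le r$. Tensor powers of a contraction between Hilbert spaces are contractions, so
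\[
|\tr\omega_z^{\ox m}(X\ox Y)|\le\|X\|_{\tA}\|Y\|_{\tB}\qquad(|z|\le r).
\]

Consider the polynomial $f(z)=\tr\omega_z^{\ox m}\Omega$. By the Cauchy--Schwarz inequality, $|f|^2\le\sum_i\|X_i\|_{\tA}^2\sum_i\|Y_i\|_{\tB}^2$ on the disc $|z|\le r$. On $[0,z_0]$ we have $0\le f\le\max_\varsigma\tr\varsigma\,\Omega$. The claim follows from Lemma~\ref{lem:two} in the Appendix, whose constant depends only on $z_0$ and $r$.
\end{IEEEproof}

Side communication is removed by a standard observation. On a system of dimension $d'$, the map $X\mapsto d'(\tr X)\1-X$ is completely positive, as its Choi operator shows. So if the recipient of each side message ignores it and uses a maximally mixed state instead, the probability of any event decreases by a factor of at most $4^q$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dist}(b)]
By this observation we may take $q=0$. If Alice and Bob apply channels $\mc{A}$ and $\mc{B}$, the fidelity is $\tr\omega^{\ox m}\Omega$ with
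\[
\Omega=\frac1d\sum_{i,j}\mc{A}^\dagger(\ket i\bra j)\ox\mc{B}^\dagger(\ket i\bra j).
\]
The operator $K=(\id\ox\mc{A}^\dagger)(d\,\Phi_d)$ is positive semidefinite and has norm at most $d$. Its partial trace over the first factor is $\1$. By~\eqref{eq:block}, $\sum_{i,j}\|\mc{A}^\dagger(\ket i\bra j)\|_{\tA}^2\le d$, and the same holds for Bob. The second factor in Proposition~\ref{prop:interp} is therefore at most $1$. A separable state has fidelity at most $1/d$ with $\Phi_d$, so the first factor is at most $d^{-\mu}$.
\end{IEEEproof}

\subsection{Splitting the channel}

A direct application of Proposition~\ref{prop:interp} to a code would give only the R\'enyi order $2$. The following decomposition gives access to all orders.

Let $W:A\to B\ox E$ be a Stinespring isometry of $\mc{N}$, and let $v=v(n)$ be a polynomial for which Lemma~\ref{lem:univ} holds for $A$, $B$ and $E$. Let $a,b,c$ be eigenvalues of $\sigma^u_{A^n},\sigma^u_{B^n},\sigma^u_{E^n}$, with spectral projections $\Pi_a,\Pi_b,\Pi_c$. Put
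\[
\widetilde W=(\Pi_b\ox\Pi_c)\,W^{\ox n}\,\Pi_a,\qquad
\mc{M}(X)=\tr_{E^n}\widetilde WX\widetilde W^\dagger,\qquad
J=\sum_{i,j}\ket i\bra j\ox\mc{M}^\dagger(\ket i\bra j),
\]
where $\{\ket i\}$ is an orthonormal basis of $B^n$. For every $X\ge0$, also in the presence of a reference system,
\begin{equation}\label{eq:dom}
\mc{M}(X)\le\Pi_b\,\mc{N}^{\ox n}(\Pi_aX\Pi_a)\,\Pi_b .
\end{equation}

\begin{lemma}\label{lem:flat}
Let $t=a\tr\widetilde W^\dagger\widetilde W$ and $L=c/(ab)$. For $\alpha>1$ and $\lambda=(\alpha-1)/\alpha$,
\[
\|\widetilde W\|^2\le vt,\qquad \|J\|\tr\Pi_b\le vtL,\qquad t\le\big(v\,2^{nI^*_\alpha(\mc{N})}/L\big)^\lambda .
\]
\end{lemma}

\begin{IEEEproof}
The operator $\widetilde W^\dagger\widetilde W$ is permutation invariant, is supported on $\Pi_a$, and has trace $t/a$. Lemma~\ref{lem:univ} gives the first bound.

The operator $\tr_{B^n}\widetilde W\widetilde W^\dagger$ is the Gram matrix of the Kraus operators of $\mc{M}$, so it has the same nonzero spectrum as $J$. It is permutation invariant, is supported on $\Pi_c$, and has trace $t/a$. Hence $\|J\|\le vct/a$. Together with $\tr\Pi_b\le1/b$, this gives the second bound.

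For the third bound, let $\psi_{R^nA^n}$ be the canonical purification of $\sigma^u_{A^n}$. Applying $\Pi_a$ to $A^n$ has the same effect on this vector as applying its transpose $\Pi_a^{\mathsf T}$ to $R^n$. The operator $\mc{M}(\psi)$ has trace $t$. Let $T$ be its support projection. Then $T$ is permutation invariant, $T\le\Pi_a^{\mathsf T}\ox\Pi_b$, and $\tr T\le\tr\Pi_c\le1/c$. By~\eqref{eq:dom},
\[
\tr T\mc{N}^{\ox n}(\psi)\ge t .
\]
For any state $\sigma$ on $B^n$, the number $\tr T(\psi_{R^n}\ox\sigma)$ is unchanged when $\sigma$ is averaged over permutations. Therefore
\[
\tr T(\psi_{R^n}\ox\sigma)\le v\tr T(\psi_{R^n}\ox\sigma^u_{B^n})=v\,ab\tr T\le v/L .
\]
Now apply Proposition~\ref{prop:renyi}(i), minimize over $\sigma$, and use Proposition~\ref{prop:renyi}(ii).
\end{IEEEproof}

\subsection{Bounding the success probability}

\begin{proposition}\label{prop:finite}
Let $\mu$ be as in Proposition~\ref{prop:interp}, and put $\kappa=2\mu/(1-\mu)$. Let $\alpha>1$, $\lambda=(\alpha-1)/\alpha$ and $\beta=\kappa\min\{\lambda,1-\lambda\}$. Every $\omega$-assisted code with $M$ messages for $\mc{N}^{\ox n}$ satisfies
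\begin{equation}\label{eq:finite}
P_s^{\,1+\beta}\ \le\ v^{8+6\beta}\,P_0(n,M)^{\beta}\,\Big(\frac{2^{nI^*_\alpha(\mc{N})}}{M}\Big)^{\lambda}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
The isometry $W^{\ox n}$ is the sum of at most $v^3$ operators $\widetilde W$. By the Cauchy--Schwarz inequality, one of them satisfies $P_s\le v^6p$, where $p$ is the expression~\eqref{eq:Ps} with $\mc{M}$ in place of $\mc{N}^{\ox n}$. We bound $p$ in three ways.

The output of $\mc{M}$ on a state has trace at most $\|\widetilde W\|^2$, so
\begin{equation}\label{eq:b0}
p\le vt .
\end{equation}
Next, the map $X\mapsto\|J\|(\tr X)\Pi_b-\mc{M}(X)$ is completely positive. Hence $(\mc{M}\circ\mc{E}_x\ox\id)(\omega^{\ox m})\le\|J\|\,\Pi_b\ox\omega_{\tB}^{\ox m}$ for every $x$, and
\begin{equation}\label{eq:b1}
p\le vt\,L/M .
\end{equation}

For the third bound, write $\Pi_b\Lambda_x\Pi_b=\sum_{i,j}\ket i\bra j\ox Y_{xij}$ and put $X_{xij}=\mc{E}_x^\dagger\circ\mc{M}^\dagger(\ket i\bra j)$. Then $p=\tr\omega^{\ox m}\Omega$, where
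\[
\Omega=\frac1M\sum_{x,i,j}X_{xij}\ox Y_{xij}\ \ge\ 0 .
\]
On a product state, Alice's encoding prepares an input state and Bob's decoding is a measurement on $B^n$. By~\eqref{eq:dom}, the value of $\Omega$ is then at most the success probability of an unassisted code with subnormalized inputs and an incomplete measurement. Thus $\tr\varsigma\,\Omega\le P_0(n,M)$ for all separable $\varsigma$.

For fixed $x$, the $X_{xij}$ are the blocks of the positive semidefinite operator $(\id\ox\mc{E}_x^\dagger)(J)$. Its norm is at most $\|J\|$, and its partial trace over the first factor is at most $\|\widetilde W\|^2\1$. So~\eqref{eq:block} gives
\[
\sum_{x,i,j}\|X_{xij}\|_{\tA}^2\le M\|J\|\,\|\widetilde W\|^2,\qquad
\sum_{x,i,j}\|Y_{xij}\|_{\tB}^2\le\tr\Pi_b .
\]
Proposition~\ref{prop:interp} and Lemma~\ref{lem:flat} yield $p\le P_0(n,M)^\mu\big(vt\sqrt{L/M}\big)^{1-\mu}$. Equivalently,
\begin{equation}\label{eq:bhalf}
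p^{1+\kappa/2}\le P_0(n,M)^{\kappa/2}\,vt\,(L/M)^{1/2}.
\end{equation}

Let $w=2\min\{\lambda,1-\lambda\}$. Raise~\eqref{eq:bhalf} to the power $w$. Multiply it by the $(1-w)$th power of~\eqref{eq:b0} if $\lambda\le\frac12$, and of~\eqref{eq:b1} otherwise. In both cases,
\[
p^{1+\beta}\le P_0(n,M)^\beta\,vt\,(L/M)^\lambda\le v^2P_0(n,M)^\beta\big(2^{nI^*_\alpha(\mc{N})}/M\big)^\lambda,
\]
where the last step is the third bound of Lemma~\ref{lem:flat}. Since $P_s\le v^6p$, this proves~\eqref{eq:finite}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Take a sequence of $\omega$-assisted codes of rate at least $R$, with sizes $M_n$ and with $-\liminf_n\frac1n\log P_s=\eta<\infty$. By~\eqref{eq:finite},
\[
-\beta\liminf_{n\to\infty}\frac1n\log P_0(n,M_n)\le(1+\beta)\eta-\lambda\big(R-I^*_\alpha(\mc{N})\big).
\]
The left-hand side is at least $\beta\,sc_0(\mc{N},R)$. Taking the infimum over the sequences gives~\eqref{eq:main}.

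For the last assertion, $sc_0=sc_E$ clearly implies $sc_\omega=sc_E$. Suppose conversely that $sc_\omega=sc_E$ at the rate $R$. Then~\eqref{eq:main} becomes
\begin{equation}\label{eq:gap}
\beta\,(sc_0-sc_E)\le sc_E-\lambda\big(R-I^*_\alpha(\mc{N})\big).
\end{equation}
If $R=C_E(\mc{N})$, then $sc_E=0$. Dividing by $\lambda$ and letting $\alpha\to1$ gives $sc_0=0$.

If $C_E(\mc{N})<R<R_{\rm cr}(\mc{N})$, the supremum in~\eqref{eq:LY} exceeds both $0$ and $R-I^*_\infty(\mc{N})$. These are the limits of the expression being maximized as $\lambda\to0$ and $\lambda\to1$. So $\beta$ is bounded away from zero along a maximizing sequence, while the right-hand side of~\eqref{eq:gap} tends to zero. Again $sc_0=sc_E$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:side}(b)]
Fix $R_1$ strictly between $C(\mc{N})$ and $C_E(\mc{N})$, take $\zeta$ from~\eqref{eq:CT}, and let $R_*=\max\{R_1,\,C_E(\mc{N})-\kappa\zeta\}$. Given $R>R_*$, choose $\alpha\in(1,2]$ with $I^*_\alpha(\mc{N})<R+\kappa\zeta$. For $M\ge2^{nR}$ and large $n$, Proposition~\ref{prop:finite} gives
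\[
P_s^{\,1+\beta}\le v^{8+6\beta}\,2^{-n\lambda(R+\kappa\zeta-I^*_\alpha(\mc{N}))},
\]
which is exponentially small. Replacing all side messages by maximally mixed states turns a protocol with side communication into an ordinary $\omega$-assisted code, because Alice then receives nothing from Bob. This costs a factor of at most $4^q=2^{o(n)}$.
\end{IEEEproof}

\begin{remark}\label{rem:high}
At very high rates a state without a common bit can attain the exponent. Let $\mc{N}$ be the noiseless qubit channel and let $\omega$ be a weakly depolarized EPR pair. Hashing~\cite{BDSW} distills $\Phi_{2^n}$ with fidelity at least $\frac12$, using one message from Bob to Alice with $K=2^{O(n)}$ values. Let Alice's message be a pair $(x,y)$, where $x$ takes $4^n$ values and $y$ takes $K$ values. She acts as if Bob had announced $y$, and sends $x$ by dense coding. Bob outputs his estimate of $x$ together with the announcement he would have made. This code has $M=4^nK$ and $P_s\ge1/(2K)=4^n/(2M)$. Adding messages that are never decoded preserves the last bound. Hence $sc_\omega=sc_E=R-2$ for all large $R$, although $sc_0=R-1$.
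\end{remark}

\section{The Capacity with Dephased Pairs}\label{sec:deph}

Let $\Delta_t$ be the qubit channel that multiplies the off-diagonal entries by $t$. The state~\eqref{eq:deph} is obtained from $\sqrt{p_0}\ket{00}+\sqrt{p_1}\ket{11}$ by applying $\Delta_\gamma$ to Bob's qubit. The converse uses the following contraction inequality. Inequalities of this type are studied in general in~\cite{GR}. We give a direct proof because we need the exact constant.

\begin{lemma}\label{lem:deph}
For every state $\tau$ of $m$ qubits and an arbitrary further system,
\[
H(\Delta_0^{\ox m}(\tau))-H(\Delta_\gamma^{\ox m}(\tau))\le\gamma^2\big[H(\Delta_0^{\ox m}(\tau))-H(\tau)\big].
\]
\end{lemma}

\begin{IEEEproof}
First let $m=1$. Write $\tau_t=\Delta_t(\tau)=\tau_0+tX$, and work on the support of $\tau_0$. Conjugation by the Pauli operator $Z$ fixes $\tau_0$ and changes the sign of $X$. So $g(t)=H(\tau_0)-H(\tau_t)$ is even on $[-1,1]$. For $|t|<1$,
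\[
g''(t)=(\log e)\int_0^\infty\tr\big[(X(\tau_t+s)^{-1})^2\big]\,ds=(\log e)\int_0^\infty\tr\big[K_s^2(\1+tK_s)^{-2}\big]\,ds,
\]
where $K_s=(\tau_0+s)^{-1/2}X(\tau_0+s)^{-1/2}$. We have $\|K_s\|\le1$ because $\tau_{\pm1}\ge0$, and the spectrum of $K_s$ is symmetric about zero. For $|k|\le1$, the function $(1+tk)^{-2}+(1-tk)^{-2}$ is nondecreasing in $t\in[0,1)$. Hence so is $g''$, and
\[
g(\gamma)=\gamma^2\int_0^1(1-t)g''(\gamma t)\,dt\le\gamma^2\int_0^1(1-t)g''(t)\,dt=\gamma^2g(1).
\]

For general $m$, let $\mc{D}_i$ apply $\Delta_0$ to the first $i$ qubits. Every state $\xi$ satisfies
\[
H(\mc{D}_m(\xi))-H(\xi)=\sum_{i=1}^mD\big(\mc{D}_{i-1}(\xi)\,\|\,\mc{D}_i(\xi)\big).
\]
Take $\xi=\Delta_\gamma^{\ox m}(\tau)$. In the $i$th term, the maps $\Delta_\gamma$ on the first $i-1$ qubits have no effect. By data processing, removing those on the last $m-i$ qubits can only increase the term. The case $m=1$ then bounds it by $\gamma^2D(\mc{D}_{i-1}(\tau)\|\mc{D}_i(\tau))$. Summing over $i$ completes the proof.
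\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:deph}]
The maximum in~\eqref{eq:cap} is superadditive in $n$. So the limit exists and equals the supremum over $n$.

\emph{Converse.} Run a code on the undephased pairs, and let $\tau$ be the resulting state of the uniform message $X$, the output $B^n$ and Bob's qubits $\tB^m$. Let $\rho$ be the average channel input. Denote by $\iota(t)$ the mutual information $I(X\tB^m:B^n)$ in the state $\Delta_t^{\ox m}(\tau)$. The actual protocol corresponds to $t=\gamma$. Since $X$ and $\tB^m$ are independent, Fano's inequality gives
\[
P_s\log M-1\le I(X:B^n\tB^m)=I(X:B^n|\tB^m)\le\iota(\gamma).
\]
The marginal on $X\tB^m$ is diagonal, so $\iota(t)-\iota(0)=H(\Delta_0^{\ox m}(\tau))-H(\Delta_t^{\ox m}(\tau))$. By Lemma~\ref{lem:deph},
\[
\iota(\gamma)\le\gamma^2\iota(1)+(1-\gamma^2)\,\iota(0).
\]
Data processing from a purification of $\rho$ gives $\iota(1)\le I(\rho,\mc{N}^{\ox n})$. At $t=0$ the system $X\tB^m$ is classical, so $\iota(0)\le\chi(\rho,\mc{N}^{\ox n})$. This proves the upper bound.

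\emph{Achievability.} After replacing $\mc{N}$ by a tensor power, it suffices to achieve $\gamma^2I(\rho,\mc{N})+(1-\gamma^2)\chi(\rho,\mc{N})$ for a given $\rho$. We may assume $H(\rho)>0$, since otherwise this rate is zero. We construct one random encoding that is good for both components of $\theta_d$.

Let $\{q_u,\phi_u\}$ attain $\chi(\rho,\mc{N})$. Fix $0<\delta<H(\rho)$, and put $d=\lceil2^{n(H(\rho)-\delta)}\rceil\le|A|^n$. Let the random variable $x$ consist of $d$ uniform signs $s_j$ and $d$ strings $u^n(j)$ drawn from $q^{\ox n}$, all independent. Define
\[
V_x=\sum_{j=1}^ds_j\ket{\phi_{u^n(j)}}\bra j,\qquad \Psi_x=(V_x\ox\1)\,\Phi_d\,(V_x\ox\1)^\dagger,
\]
where $\phi_{u^n}=\phi_{u_1}\ox\cdots\ox\phi_{u_n}$. The columns of $V_x$ are unit vectors, so $\Psi_x$ is a pure state. Write $V_x=U_x|V_x|$ with an isometry $U_x$. Alice applies $U_x$ to her half of $\theta_d$ and sends it through $\mc{N}^{\ox n}$.

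We first show that $U_x$ may be replaced by $V_x$ in the analysis. The overlap of the state vectors of $\Psi_x$ and $(U_x\ox\1)\Phi_d(U_x\ox\1)^\dagger$ is $\frac1d\tr|V_x|$. Let $\Pi$ be a typical projection of $\rho^{\ox n}$, with $\tr\Pi\rho^{\ox n}\to1$ and $\Pi\rho^{\ox n}\le2^{-n(H(\rho)-\delta/2)}\1$. Put $G_x=V_x^\dagger\Pi V_x\le|V_x|^2$. Then
\[
\mb{E}\tr G_x=d\tr\Pi\rho^{\ox n},\qquad \mb{E}\tr G_x^2\le d+d^2\,2^{-n(H(\rho)-\delta/2)}.
\]
As in~\cite{HJSWW}, the inequality $\sqrt y\ge\frac32y-\frac12y^2$ for $y\ge0$ now shows that the expected overlap tends to $1$. Thus Bob's state is, on average, within trace distance $o(1)$ of
\[
\tau_x=\gamma^2\,\mc{N}^{\ox n}(\Psi_x)+\frac{1-\gamma^2}d\sum_j\mc{N}^{\ox n}(\phi_{u^n(j)})\ox\ket j\bra j .
\]
This remains true when $\theta_d$ is prepared by Proposition~\ref{prop:extract} with $\epsilon=1/n$. The dimension is $2^{O(n)}$, so by Fannes' inequality the Holevo informations of the two ensembles differ by $o(n)$.

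The random signs give $\mb{E}\,\tau_x=\mc{N}(\rho)^{\ox n}\ox\1/d$. Let $\mc{N}^c$ be a complementary channel. Since $\Psi_x$ is pure and its input marginal has mean $\rho^{\ox n}$, concavity of the entropy gives $\mb{E}\,H(\mc{N}^{\ox n}(\Psi_x))\le nH(\mc{N}^c(\rho))$. Mixing two states adds at most one bit to their average entropy, so
\[
\mb{E}\,H(\tau_x)\le1+\gamma^2nH(\mc{N}^c(\rho))+(1-\gamma^2)\Big[\log d+n\sum_uq_uH(\mc{N}(\phi_u))\Big].
\]
Using $I(\rho,\mc{N})=H(\rho)+H(\mc{N}(\rho))-H(\mc{N}^c(\rho))$, we obtain
\[
H(\mb{E}\,\tau_x)-\mb{E}\,H(\tau_x)\ge n\big[\gamma^2(I(\rho,\mc{N})-\delta)+(1-\gamma^2)\chi(\rho,\mc{N})\big]-1 .
\]
For fixed $n$, the map from $x$ to Bob's actual state is a classical--quantum channel with a finite alphabet. Each use of it consumes $n$ uses of $\mc{N}$ and finitely many fresh copies of $\omega$. The Holevo--Schumacher--Westmoreland theorem~\cite{Wilde} achieves its Holevo information. Letting $n\to\infty$ and then $\delta\to0$ proves~\eqref{eq:cap}.

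Maximizing the two terms separately gives the stated upper bound. For an irreducibly covariant channel, both terms are concave and invariant under the independent action of the group on each input. Both are then maximized by the maximally mixed state, which gives equality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:deph}]
Part (i) follows from Theorem~\ref{thm:deph} and~\eqref{eq:const}. Part (ii) follows from Theorem~\ref{thm:side}(a), since no feedback-assisted code exceeds $C_E(\mc{N})$~\cite{CMW}. For (iii), Theorem~\ref{thm:side}(b) excludes the states without a coherent common bit. The others have the form~\eqref{eq:deph}, and by Theorem~\ref{thm:deph} they attain $C_E(\mc{N})$ exactly when $\gamma=1$.
\end{IEEEproof}

\section{Conclusion and Discussion}\label{sec:disc}

We have shown that unlimited copies of a bipartite state attain the strong converse exponent of entanglement-assisted communication, for all channels and rates, exactly when the state has a coherent common bit. The criterion depends on the type of the noise and is insensitive to its strength. It also separates bounded from at least linear communication in entanglement distillation. For dephased pairs we have found the capacity, which shows that attaining the exponent at every rate does not imply attaining the capacity.

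The protocols behind Theorems~\ref{thm:main}(a), \ref{thm:side}(a) and~\ref{thm:dist}(a), and behind the failure of the strong converse, use a number of copies proportional to the Schmidt rank they produce. This number is exponential in the blocklength. In contrast, every rate below the capacity~\eqref{eq:cap} is achieved with a fixed number of copies per channel use. We have not studied the trade-off between performance and the number of copies.

For states without a coherent common bit, inequality~\eqref{eq:main} is a bound and not a formula. We do not know the exact exponent for these states, or whether their capacity has a strong converse. Remark~\ref{rem:high} suggests that their behavior above the critical rate is governed by one-way distillation from the receiver to the sender.

\appendix[Auxiliary Lemmas]

The first lemma is the two-constants theorem~\cite[Section 4.3]{Ransford} for the domain $\{|z|<r\}\setminus[0,z_0]$. The number $\mu$ is the harmonic measure of the slit at the point $1$.

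\begin{lemma}\label{lem:two}
For $0<z_0<1<r$ there is $\mu\in(0,1)$ such that every complex polynomial $f$, of any degree, satisfies
\[
|f(1)|\le\Big(\max_{z\in[0,z_0]}|f(z)|\Big)^{\mu}\Big(\max_{|z|\le r}|f(z)|\Big)^{1-\mu}.
\]
\end{lemma}

The second lemma is the standard description of the fixed points of a unital completely positive map; see, e.g.,~\cite{Lindblad}.

\begin{lemma}\label{lem:fixed}
Let $\mc{T}(Y)=\sum_iK_i^\dagger YK_i$ be unital, and suppose that $\mc{T}^\dagger(\tau)=\tau$ for some state $\tau>0$. Then $\mc{T}(Y)=Y$ if and only if $Y$ commutes with every $K_i$ and every $K_i^\dagger$.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~2637--2655, 2002.
\bibitem{GW} M.~K. Gupta and M.~M. Wilde, ``Multiplicativity of completely bounded $p$-norms implies a strong converse for entanglement-assisted capacity,'' \emph{Commun. Math. Phys.}, vol.~334, pp.~867--887, 2015.
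\bibitem{LY} K.~Li and Y.~Yao, ``Strong converse exponent for entanglement-assisted communication,'' \emph{IEEE Trans. Inf. Theory}, 2024; arXiv:2209.00555.
\bibitem{CMW} T.~Cooney, M.~Mosonyi, and M.~M. Wilde, ``Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication,'' \emph{Commun. Math. Phys.}, vol.~344, pp.~797--829, 2016.
\bibitem{OB} A.~Oufkir and M.~Berta, ``Quantum channel coding: Approximation algorithms and strong converse exponents,'' arXiv:2410.21124.
\bibitem{FS} K.~Fang and Z.~Song, ``Second-order entanglement-assisted classical capacity,'' arXiv:2612.20511.
\bibitem{BC} M.~Berta and H.-C. Cheng, ``Second-order duality of entanglement-assisted quantum channel coding and simulation,'' arXiv:2612.24957.
\bibitem{HHHLT} M.~Horodecki, P.~Horodecki, R.~Horodecki, D.~Leung, and B.~Terhal, ``Classical capacity of a noiseless quantum channel assisted by noisy entanglement,'' \emph{Quantum Inf. Comput.}, vol.~1, no.~3, pp.~70--78, 2001.
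\bibitem{Winter} A.~Winter, ``Scalable programmable quantum gates and a new aspect of the additivity problem for the classical capacity of quantum channels,'' \emph{J. Math. Phys.}, vol.~43, p.~4341, 2002.
\bibitem{ZZS} Q.~Zhuang, E.~Y. Zhu, and P.~W. Shor, ``Additive classical capacity of quantum channels assisted by noisy entanglement,'' \emph{Phys. Rev. Lett.}, vol.~118, 200503, 2017.
\bibitem{LOGP} ``Single-letter formulas for bipartite-state-assisted classical capacity with local operations and global permutations,'' arXiv:2612.34512.
\bibitem{DY} Y.~Dong and P.~Yao, ``Communication complexity of common randomness generation with isotropic states,'' arXiv preprint, 2023.
\bibitem{BWY} S.~B\"auml, A.~Winter, and D.~Yang, ``Every entangled state provides an advantage in classical communication,'' \emph{J. Math. Phys.}, vol.~60, 072201, 2019.
\bibitem{NotAll} ``Not all bipartite entangled states are useful for classical communication,'' arXiv:2612.34520.
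\bibitem{GK} P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, pp.~149--162, 1973.
\bibitem{AY} A.~Ambainis and K.~Yang, ``Towards the classical communication complexity of entanglement distillation protocols with incomplete information,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2004.
\bibitem{VT} R.~R. Varshamov and G.~M. Tenengolts, ``Codes which correct single asymmetric errors,'' \emph{Avtomatika i Telemekhanika}, vol.~26, pp.~288--292, 1965.
\bibitem{GLMP} N.~Gisin, N.~Linden, S.~Massar, and S.~Popescu, ``Error filtration and entanglement purification for quantum communication,'' \emph{Phys. Rev. A}, vol.~72, 012338, 2005.
\bibitem{Witsenhausen} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, pp.~100--113, 1975.
\bibitem{Beigi} S.~Beigi, ``A new quantum data processing inequality,'' \emph{J. Math. Phys.}, vol.~54, 082202, 2013.
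\bibitem{DB} P.~Delgosha and S.~Beigi, ``Impossibility of local state transformation via hypercontractivity,'' \emph{Commun. Math. Phys.}, vol.~332, pp.~449--476, 2014.
\bibitem{HT} M.~Hayashi and M.~Tomamichel, ``Correlation detection and an operational interpretation of the R\'enyi mutual information,'' \emph{J. Math. Phys.}, vol.~57, 102201, 2016.
\bibitem{Wilde} M.~M. Wilde, \emph{Quantum Information Theory}. Cambridge University Press, 2013.
\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, ``On quantum R\'enyi entropies: A new generalization and some properties,'' \emph{J. Math. Phys.}, vol.~54, 122203, 2013.
\bibitem{WWY} M.~M. Wilde, A.~Winter, and D.~Yang, ``Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy,'' \emph{Commun. Math. Phys.}, vol.~331, pp.~593--622, 2014.
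\bibitem{CT} H.-C. Cheng and M.~Tomamichel, ``No information transmission through quantum channels above capacity,'' arXiv:2609.08998.
\bibitem{BT} S.~Beigi and M.~Tomamichel, ``Strong converses for quantum channel capacities from blowing-up lemmata,'' arXiv:2609.11771.
\bibitem{ZHSL} K.~\.Zyczkowski, P.~Horodecki, A.~Sanpera, and M.~Lewenstein, ``Volume of the set of separable states,'' \emph{Phys. Rev. A}, vol.~58, p.~883, 1998.
\bibitem{BDSW} C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters, ``Mixed-state entanglement and quantum error correction,'' \emph{Phys. Rev. A}, vol.~54, p.~3824, 1996.
\bibitem{GR} L.~Gao and C.~Rouz\'e, ``Complete entropic inequalities for quantum Markov chains,'' \emph{Arch. Ration. Mech. Anal.}, vol.~245, pp.~183--238, 2022.
\bibitem{HJSWW} P.~Hausladen, R.~Jozsa, B.~Schumacher, M.~Westmoreland, and W.~K. Wootters, ``Classical information capacity of a quantum channel,'' \emph{Phys. Rev. A}, vol.~54, p.~1869, 1996.
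\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Lindblad} G.~Lindblad, ``A general no-cloning theorem,'' \emph{Lett. Math. Phys.}, vol.~47, pp.~189--196, 1999.
\end{thebibliography}

\end{document}
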